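\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ReLU}{\mathsf{ReLU}}
\newcommand{\TREE}{\mathsf{TREE}}
\newcommand{\READ}{\mathsf{READ}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\title{One Hard-Attention Layer Is Worth\\ Polynomially Many ReLU MLP Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A looped ReLU MLP can run any program on binary data, which suggests that attention is dispensable. We show that on real-valued data, each hard-attention layer is expensive to give up. For every fixed $r\ge 0$ we define a simple task on $N$ numbers that a polynomial-size Transformer solves with $r+1$ hard-attention layers and constant total depth. With only $r$ attention layers, size $S$ and total depth $L$ must satisfy $L\log S=\Omega(N^{1/(2r+1)})$. Removing one attention layer therefore costs either exponential size or polynomially many MLP layers, and a plain MLP attains this trade-off. The hierarchy is unconditional and allows bidirectional attention and arbitrary real weights. For weights of polynomial bit length it also holds on average, over an explicit distribution of inputs of polynomial bit length. We further give a continuous piecewise linear function that takes linear time with conditional branching but $\Omega(N^2)$ ReLU units at any depth.
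\end{abstract}

\section{INTRODUCTION}

Transformers are Turing complete \cite{pbm21}, and a fixed Transformer block run in a loop can execute stored programs \cite{grs+23}. Liang, Sha, Shi, Song and Zhou \cite{lss+25} obtained a programmable computer from a looped ReLU multi-layer perceptron (MLP) alone. They concluded that complex computation need not rely on attention, and they asked for the minimal architecture that a given task requires.

Recent work has strengthened the case for MLPs, even on real inputs. Two hidden layers represent every continuous piecewise linear function \cite{bhr+26}. If such a function is positively homogeneous, efficiently computable and has short integer slopes, then it has an exact ReLU network of polynomial size (see \cite[Section 1.3]{kkt26}). These theorems control depth and size separately, whereas a practical looped model needs both a small block and few passes. This leaves the following question.
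\begin{center}
\textit{How many MLP layers does it take to replace one layer of attention?}
\end{center}

We show that for hard attention the answer can be polynomial in the input length, whatever fixed number of other attention layers is present. The witness is a tree of comparisons.

\begin{definition}[Comparison Tree]\label{def:tree}
Let $w\ge2$ and $h\ge1$. The complete $w$-ary tree of height $h$ has $N=1+w+\dots+w^h$ nodes. An input assigns to each node $v$ a number $x_v\in(-1,1)\setminus2^{-w}\Z$. A leaf has threshold $\theta_v=0$. Each node has the bit $b_v=[x_v>\theta_v]$, and a node with children $u_1,\dots,u_w$ has threshold
\[
\theta_v=\sum_{k=1}^w2^{-k}b_{u_k}.
\]
The task $\TREE_{h,w}$ is to output $b_{\rt}$.
\end{definition}

A parallel computer evaluates this tree one level at a time. The difficulty for an MLP is that a comparison can be very close. A ReLU layer records the outcome of a close comparison only as a very small number, and that number cannot redirect the processing of larger ones. Hard attention can turn the outcome into a full-size bit. We prove that one attention layer gains at most two levels of the tree in this way.

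Our contributions are the following.
\begin{itemize}
\item We prove an exponential separation between $r$ and $r+1$ hard-attention layers for every fixed $r$ (Theorem~\ref{thm:main}). It survives when the weaker model gets polynomially many extra MLP layers. We know of no earlier unconditional separation of this kind for bidirectional Transformers with averaging hard attention.
\item We determine the cost of the missing layer. At polynomial size, $\TREE_{2r+1,w}$ needs total depth $\Theta(w/\log N)$ with $r$ attention layers, and the same with none. With $r+1$ attention layers, constant depth suffices.
\item We prove that eliminating conditional branching can square the size of a computation, at any depth (Theorem~\ref{thm:size}). This responds to the call of Hertrich and Sering \cite{hs25} for lower bounds on ReLU networks as a model of real computation.
\end{itemize}

\paragraph{Roadmap.}
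Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the models. Section~\ref{sec:main} states the results, Section~\ref{sec:key} explains the method, Section~\ref{sec:discussion} discusses scope, and Section~\ref{sec:conclusion} concludes. The appendix contains complete proofs.

\section{RELATED WORK}\label{sec:related}

\paragraph{Neural Networks as Computers.}
The looped computers of \cite{grs+23,lss+25} store integers bit by bit. Hertrich and Sering \cite{hs25} study real inputs, where a ReLU network cannot branch on a comparison, and ask whether this makes it weaker than ordinary algorithms. Kolman, Kore\v{c}ek and Tiwary \cite{kkt26} show that the loss in size is at most polynomial for optimization over integral polytopes. They also describe concurrent work of Barez and of Black, Hertrich, Kober, Loho and Stargalla, the latter covering the class of functions mentioned in our introduction. Our upper bounds borrow from this line of work the device of storing a bit as $0$ or $\delta$, with $\delta>0$ depending on the input.

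\paragraph{Depth Lower Bounds for Transformers.}
Chen, Peng and Wu \cite{cpw24} prove unconditional polynomial lower bounds on the dimension of multi-layer decoder-only Transformers. Their argument relies on the causal mask. Sanford, Hsu and Telgarsky \cite{sht24} obtain depth lower bounds from a conjecture on massively parallel computation. Kozachinskiy \cite{k24} treats one layer at infinite precision. Strict depth hierarchies are known for masked models that use one set of weights for all input lengths \cite{yca24,ycc25}. Over a finite alphabet, unique hard attention falls within $\mathsf{AC}^0$ \cite{haf22}, and floating-point averaging hard attention falls within $\mathsf{TC}^0$ \cite{mss22}. Our setting has numerical inputs, no mask, and weights chosen separately for each length.

\paragraph{Lower Bounds for ReLU Networks.}
Telgarsky \cite{t16} separates depths by counting oscillations along a line, also for semi-algebraic gates. We use his count (Lemma~\ref{lem:line}) and his zigzag functions. The count alone cannot give our results, since it applies equally to networks that branch. Safran \cite{s26} proves superlinear bounds for computing the maximum at small depth. Exponential bounds are known for monotone and input-convex networks \cite{hl24}.

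\paragraph{Rounds in Communication Complexity.}
Our induction is modeled on pointer chasing and round elimination \cite{nw93,mnsw98}, and Lemma~\ref{lem:oneway} is a one-way communication argument. The new ingredient is the source of the restriction on communication. We assume no mask and no narrow layer; the restriction comes from the different magnitudes of the numbers.

\section{PRELIMINARY}\label{sec:prelim}

\subsection{Notations}

We write $[P]\in\{0,1\}$ for the truth value of $P$, and $\ReLU(t)=\max\{t,0\}$, applied entrywise. Signs take values in $\{-,0,+\}$ and logarithms are binary. For a polynomial $q$, the notation $q\equiv0$ means that all its coefficients vanish. Leaves have height $0$. The vectors $x^j$ and $\theta^j$ collect the inputs and thresholds at height $j$. The set of possible thresholds is $G=2^{-w}\Z\cap[0,1)$.

\subsection{Key Concepts}

\begin{definition}[Hard-Attention Transformer]\label{def:transformer}
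The state consists of tokens $X_1,\dots,X_T\in\R^d$, which initially are affine functions of the input. An attention layer with $H$ heads performs
\[
X_t\leftarrow X_t+\sum_{k=1}^HV_k\cdot\operatorname{mean}\{X_u:\ u\text{ maximizes }\langle Q_kX_t,K_kX_u\rangle\}.
\]
An MLP layer performs $X_t\leftarrow CX_t+c+V\,\ReLU(WX_t+b)$ on each token. Layers of the two kinds come in any order. The input is accepted if a fixed affine function of the final state is positive. The \emph{size} $S$ is the largest of $2,T,d,H$ and the hidden widths of the MLP layers.
\end{definition}

Our lower bound holds in a broader model.

\begin{definition}[Branching Network]\label{def:network}
A \emph{branching layer} has $s$ polynomials $q_1,\dots,q_s$ of degree at most two, called its \emph{tests}, and an arbitrary affine map $A_\tau$ for each $\tau\in\{-,0,+\}^s$. It sends $a$ to $A_\tau(a)$, where $\tau_i=\sign q_i(a)$. It is \emph{linear} if its tests are affine.

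A \emph{ReLU layer} is a map $a\mapsto Ca+c+V\,\ReLU(Wa+b)$. Its tests are the entries of $Wa+b$, one for each \emph{unit}.

A \emph{network} applies an affine map, then $L$ layers of these two kinds, then a real affine output $g$. It accepts if $g>0$. If layer $\ell$ has $s_\ell$ tests, we put
\[
K=3\prod_{\ell=1}^L(2s_\ell+1).
\]
\end{definition}

Once all pairs of scores have been compared, hard attention is affine. An attention layer is thus a branching layer with at most $HT^3$ tests. A Transformer of size $S$ with $L$ layers, $r$ of them attention layers, is a network with $r$ branching layers and
\begin{equation}\label{eq:K}
K\le3(2S^4+1)^L.
\end{equation}
The same holds with masks, other tie-breaking rules, or averaging over the top $k$ scores. A looped model is covered by unrolling it. In particular, the looped MLP of \cite{lss+25} is a network with no branching layers.

\begin{definition}[Hard Distribution]\label{def:dist}
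Let $\eps=(\eps_0,\dots,\eps_h)$ with $0<\eps_j<2^{-w}$. For every node $v$, draw a uniform bit $b_v$ and a uniform $\mu_v\in2^{-w}\{1,\dots,2^w\}$, all independently. Compute the thresholds from these bits as in Definition~\ref{def:tree}. For $v$ of height $j$, set
\[
x_v=\theta_v+(2b_v-1)\,\mu_v\,\eps_j .
\]
We call the distribution of $x$ by the name $\mathcal D_\eps$.
\end{definition}

Every such $x$ is a legal input, and its bits in the sense of Definition~\ref{def:tree} are the bits that were drawn.

\section{MAIN RESULT}\label{sec:main}

\begin{theorem}[Attention Hierarchy, Informal Version of Theorem~\ref{thm:lower}, Corollary~\ref{cor:finite} and Lemmas~\ref{lem:looped}--\ref{lem:mlp}]\label{thm:main}
Fix $r\ge0$ and let $h=2r+1$, so that $w=\Theta(N^{1/(2r+1)})$. The following hold for $\TREE_{h,w}$.
\begin{enumerate}
\item It is solved by a Transformer of size $O(Nw)$ with $r+1$ attention layers and $O(r+1)$ MLP layers. It is also solved by $h$ passes through one block with a single head and constant dimension.
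\item Every Transformer that solves it with $r$ attention layers, $L$ layers in total and size $S$ has $L\log S=\Omega(w)$. The weights may be arbitrary reals.
\item Fix a polynomial bound on the size and on the fixed-point bit length of the weights. There is an explicit $\eps$, giving inputs of polynomial bit length, such that every Transformer within this bound with $r$ attention layers and $o(w/\log N)$ layers in total has accuracy at most $\frac12+2^{-\Omega(w)}$ on $\mathcal D_\eps$.
\item For every $L\ge1$ it is solved by an MLP with $L+O(h)$ layers and width $\poly(N)\cdot2^{w/L}$. A looped MLP of polynomial width solves it in $O(w/\log N)$ passes.
\end{enumerate}
\end{theorem}

At constant total depth, part 2 gives $S\ge\exp(\Omega(N^{1/(2r+1)}))$. For $r=0$, one pass of a looped Transformer does what takes a looped MLP of polynomial width $\Theta(N/\log N)$ passes.

Our second result puts no restriction on depth.

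\begin{theorem}[Quadratic Cost of Branching, Informal Version of Theorem~\ref{thm:size:formal}]\label{thm:size}
For $x,z\in\R^n$, let
\begin{equation}\label{eq:f}
f_n(x,z)=\min\Big\{\ReLU\Big(\sum_{i:\,z_i>0}x_i\Big),\,|z_1|,\dots,|z_n|\Big\}.
\end{equation}
This function is continuous and piecewise linear, with slopes in $\{-1,0,1\}$. A program evaluates it with $O(n)$ additions, subtractions and comparisons. Every ReLU network computing it has $\Omega(n^2)$ units, and has depth $\Omega(n/\log n)$ if its size is polynomial.
\end{theorem}

We also give a linear-time task on $N$ inputs, one memory read followed by one comparison, for which $\Theta(N^2)$ ReLU units are necessary and sufficient.

\section{KEY STEPS OF THE PROOF}\label{sec:key}

Call a point \emph{regular} if every test of the network, including the output, has constant sign near it. A correct network cannot be regular where $x_{\rt}=\theta_{\rt}$, because the answer changes there. We show that a network with too few branching layers is nevertheless regular at such a point.

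\subsection{Most Grid Points Are Regular}

Along a line, the tests change sign at fewer than $K$ points, while each threshold has $2^w$ possible values. If $NK\ll2^w$, then a random vector of thresholds is a regular point (Lemma~\ref{lem:grid}). This alone proves nothing, since the true thresholds are written in the inputs one level below. We must show that the network reads them too late.

\subsection{Passing a Block of ReLU Layers}

Let $m=x^j-\theta^j$ be the small margins at height $j$, and let $y$ be the inputs above that height. Suppose that the layers so far are affine near $(0,y^*)$, and that $y^*$ is regular when $m=0$. Then after any number of further ReLU layers, each activation is an affine function of $y$ plus a function of $m$ (Lemma~\ref{lem:relu}). The block may compute a great deal from the signs of $m$, but it cannot use them to place a breakpoint at $y^*$. So we can pass the whole block by giving up one level of the tree.

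\subsection{Passing a Branching Layer}

A quadratic test can multiply $m$ by $y$. However, a polynomial that vanishes on an open part of one orthant of $m$ vanishes on all orthants. For generic small $m$, whether the test has a breakpoint at $y^*$ is therefore independent of the signs of $m$. This lets us pass the layer by giving up one more level. A network with $r$ branching layers has $r+1$ ReLU blocks, which accounts for $h=2r+1$.

\section{DISCUSSION AND EXTENSION}\label{sec:discussion}

\subsection{Rounds of Conditional Branching}

A linear branching layer models one parallel round of comparisons and conditional moves, with unlimited Boolean processing of the outcomes. Clearly $r$ such rounds solve $\TREE_{r,w}$. By Theorem~\ref{thm:lower}, they cannot solve $\TREE_{r+1,w}$ unless $K\ge2^w/\poly(N)$, even with ReLU layers between the rounds. The hierarchy is thus also one for rounds of branching in parallel real computation.

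\subsection{Scope of the Results}

The lower bounds depend on close comparisons between high-precision inputs. They do not apply when the data arrive bit by bit, as in \cite{lss+25}, and they imply no Boolean circuit lower bound. The precision of the hard distribution must grow with the bit length allowed for the weights. Indeed, if all margins are at least $\eps$, then a weight of $1/\eps$ turns a ReLU pair into an exact comparison. The stronger Transformer in Theorem~\ref{thm:main} works at every precision with the same weights.

Softmax applied to scores that are first rounded to $p$ bits is a branching layer with at most $HT^22^p$ tests, so Theorem~\ref{thm:lower} covers it. We do not cover exact softmax, layer normalization, or gated units, whose outputs are not piecewise affine.

\subsection{Open Questions}

We do not know whether a similar hierarchy holds for exact softmax. It also remains open whether the overhead of eliminating branches can be more than quadratic.

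\section{CONCLUSION}\label{sec:conclusion}

Looped MLPs and looped Transformers are both universal, but on numerical data they can need very different numbers of passes. For every fixed $r$, there is a task on which $r$ hard-attention layers give no asymptotic saving in depth over a polynomial-size MLP, while one more reduces the depth from polynomial to constant.

\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\paragraph{Roadmap.}
Section~\ref{app:regular} develops the facts about regular points. Section~\ref{app:lower} proves the lower bounds of Theorem~\ref{thm:main}, and Section~\ref{app:upper} proves its upper bounds. Section~\ref{app:size} proves Theorem~\ref{thm:size}.

\section{REGULAR POINTS}\label{app:regular}

We regard the output $g$ as the only test of a final linear branching layer, numbered $L+1$. Thus $K=\prod_{\ell=1}^{L+1}(2s_\ell+1)$.

\begin{definition}[Regular Point]
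An input is \emph{regular through layer $\ell$} if each test in layers $1,\dots,\ell$ has constant sign on some neighborhood of it. It is \emph{regular} if this holds for $\ell=L+1$, and \emph{singular} otherwise.
\end{definition}

Near a point that is regular through layer $\ell$, the first $\ell$ layers form one affine map. The tests of layer $\ell+1$ then agree locally with polynomials of degree at most two in the input.

Fixing some input coordinates gives a network in the other coordinates, with the same layers and the same $K$. For such a \emph{restriction}, neighborhoods are taken in the free coordinates only.

\begin{lemma}[Lines, after \cite{t16}]\label{lem:line}
A network with one input has fewer than $K$ singular points.
\end{lemma}

\begin{proof}
Consider an open interval on which all tests before layer $\ell$ have constant sign. Each test of layer $\ell$ is identically zero there or has at most two roots. Removing these roots leaves at most $2s_\ell+1$ open intervals. Starting from $\R$, we end with at most $K$ open intervals of regular points, separated by fewer than $K$ points.
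\end{proof}

\begin{lemma}[Grids]\label{lem:grid}
For a network with $n$ inputs, a uniform point of $G^n$ is singular with probability at most $nK2^{-w}$.
\end{lemma}

\begin{proof}
{\bf Step 1: Assign a coordinate to each singular point.}
Let $y\in G^n$ be singular. Take a test whose sign is not locally constant at $y$, in the earliest possible layer. On an open cube of radius $\rho$ about $y$, it agrees with a polynomial $q_y\not\equiv0$ satisfying $q_y(y)=0$. Since $G^n$ is finite, one $\rho>0$ serves for all $y$. Let $i=i(y)\in\{1,\dots,n\}$ be least such that substituting $y_1,\dots,y_i$ for the first $i$ variables makes $q_y$ identically zero.

{\bf Step 2: Move to a line.}
For $\eta\in(-\rho,\rho)^n$, consider the univariate polynomial
\[
t\mapsto q_y(y_1,\dots,y_{i-1},\,t,\,y_{i+1}+\eta_{i+1},\dots,y_n+\eta_n).
\]
It vanishes at $t=y_i$. By the minimality of $i$, it is a nonzero polynomial for all $\eta$ outside a set of measure zero. Fix one $\eta$ that has this property for every singular $y$. Then $y_i$ is a singular point of the restriction of the network to the displayed line.

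{\bf Step 3: Count.}
That line is determined by $i$ and by the coordinates of $y$ other than $y_i$. There are at most $n|G|^{n-1}$ such lines, and by Lemma~\ref{lem:line} each accounts for fewer than $K$ points $y$. Finally, $|G|=2^w$.
\end{proof}

A \emph{block of type I} is a possibly empty run of ReLU layers, optionally followed by one linear branching layer. A \emph{block of type II} is a single branching layer.

\begin{lemma}[Blocks of Type I]\label{lem:relu}
Suppose that a network with inputs $(m,y)$ satisfies the following:
\begin{itemize}
\item The point $(0,y^*)$ is regular through layer $\ell$.
\item Layers $\ell+1,\dots,\ell'$ form a block of type I.
\item The point $y^*$ is regular for the restriction $m=0$.
\end{itemize}
Then, for every sufficiently small $m^*$, the point $y^*$ is regular through layer $\ell'$ for the restriction $m=m^*$.
\end{lemma}

\begin{proof}
Call a function \emph{split} if near $(0,y^*)$ it equals $\alpha(y)+\varphi(m)$, where $\alpha$ is affine, $\varphi$ is continuous and $\varphi(0)=0$. Affine combinations of split functions are split. The activations after layer $\ell$ are locally affine, so they are split.

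Suppose that the inputs to some layer of the block are split. Each of its tests is then a split function $\alpha(y)+\varphi(m)$. By the third assumption, $\alpha$ has constant sign near $y^*$. There are two cases.
\begin{itemize}
\item If $\alpha(y^*)\ne0$, the test has constant sign near $(0,y^*)$. Its ReLU is locally the test itself or zero.
\item If $\alpha(y^*)=0$, then $\alpha\equiv0$. The test is locally $\varphi(m)$, and its ReLU is $\ReLU(\varphi(m))$.
\end{itemize}
In both cases the ReLU of the test is split, so the induction continues through every ReLU layer of the block. In both cases, too, the sign of the test does not depend on $y$ in a product neighborhood of $(0,y^*)$. Intersecting finitely many neighborhoods proves the lemma.
\end{proof}

\section{THE LOWER BOUND}\label{app:lower}

We use the Schwartz--Zippel lemma \cite{s80}: a nonzero polynomial of degree at most $D$ vanishes with probability at most $D/k$ when its variables are independent and each is uniform on a set of $k$ reals.

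\begin{theorem}[Formal Version of Theorem~\ref{thm:main}, Part 2]\label{thm:lower}
Suppose that a network on the $N$ inputs of $\TREE_{h,w}$ has $r$ branching layers, not counting the output, and that one of the following holds:
\begin{itemize}
\item $h\ge2r+1$, or
\item $h\ge r+1$ and all the branching layers are linear.
\end{itemize}
Choose $\eps_0,\dots,\eps_h$ in this order, each sufficiently small in terms of the network and the earlier choices. Then
\[
\Pr_{x\sim\mathcal D_\eps}[\text{the network is correct on }x]\le\tfrac12+hNK2^{-w}.
\]
In particular, a network that is correct on every legal input has $K\ge2^{w-1}/(hN)$.
\end{theorem}

\begin{proof}
{\bf Step 1: Set up the induction.}
Divide layers $1,\dots,L+1$ into $h$ consecutive blocks of types I and II, numbered from $1$. In general, $r$ blocks of type II and $r+1$ of type I suffice. In the linear case, $r+1$ blocks of type I suffice. Add empty blocks if necessary.

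Let $\mathcal F_j$ denote the values $b_v,\mu_v$ at all nodes of height below $j$. They determine $x^0,\dots,x^{j-1}$ and $\theta^j$. Let $E_j$ be the event that $(\theta^j,\dots,\theta^h)$ is regular through the first $j$ blocks, for the restriction that fixes $x^0,\dots,x^{j-1}$. The event $E_0$ always holds, and $E_j$ does not depend on $\eps_j,\dots,\eps_h$. We claim that for $0\le j<h$ and all sufficiently small $\eps_j$,
\begin{equation}\label{eq:step}
\Pr[E_j\text{ holds and }E_{j+1}\text{ fails}]\le(N+1)K2^{-w}.
\end{equation}
The sample space is finite, so it is enough to find a smallness condition on $\eps_j$ for each outcome separately.

Condition on $\mathcal F_j$ and pass to the corresponding restriction. Write its inputs as $m=x^j-\theta^j$ and $y=(x^{j+1},\dots,x^h)$. The vector $y^*=(\theta^{j+1},\dots,\theta^h)$ encodes the bits at heights $j,\dots,h-1$. It is therefore still uniform on $G^n$, for some $n\le N$.

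In these coordinates, $E_j$ says that $(0,y^*)$ is regular through block $j$. The event $E_{j+1}$ says that $y^*$ is regular through block $j+1$ for the restriction $m=\eps_j\nu$, where $\nu_v=(2b_v-1)\mu_v$ for $v$ of height $j$.

{\bf Step 2: Block $j+1$ has type I.}
The restriction $m=0$ does not depend on $y^*$. By Lemma~\ref{lem:grid}, the point $y^*$ is singular for it with probability at most $NK2^{-w}$. In every other outcome, Lemma~\ref{lem:relu} shows that $E_j$ implies $E_{j+1}$ once $\eps_j$ is small. This gives \eqref{eq:step}.

{\bf Step 3: Block $j+1$ has type II.}
When $E_j$ holds, the $s$ tests of this block agree near $(0,y^*)$ with polynomials $q(m,y)$ of degree at most two. These polynomials may depend on $y^*$. Call $y^*$ \emph{exposed} if $E_j$ holds and one of them satisfies
\[
q\not\equiv0\qquad\text{and}\qquad q(\cdot,y^*)\equiv0 .
\]

We first bound the probability of being exposed. For each exposed $y^*$, fix such a $q$. The set of $m$ with $q(m,\cdot)\equiv0$ has measure zero. Choose one vector $\widetilde m$ outside these finitely many sets, small enough that every $(\widetilde m,y^*)$ lies in the corresponding neighborhood. For each exposed $y^*$, the polynomial $q(\widetilde m,\cdot)$ is nonzero and vanishes at $y^*$. Hence all exposed points are singular for the single restriction $m=\widetilde m$. By Lemma~\ref{lem:grid}, they have total probability at most $NK2^{-w}$.

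Now fix a $y^*$ that satisfies $E_j$ and is not exposed. This fixes the signs of $\nu$, while its magnitudes remain independent and uniform on $2^w$ values. For each test with $q\not\equiv0$, the polynomial $q(\cdot,y^*)$ is nonzero. Its lowest-degree nonzero homogeneous part vanishes at $\nu$ with probability at most $2\cdot2^{-w}$. If it does not vanish, then $q(\eps_j\nu,y^*)\ne0$ for all small $\eps_j$.

So, except with probability $2s2^{-w}\le K2^{-w}$, every test of the block is identically zero near $(\eps_j\nu,y^*)$ or nonzero at that point. The earlier tests have constant sign near that point by $E_j$. Thus $E_{j+1}$ holds, and \eqref{eq:step} follows.

{\bf Step 4: Reach the root.}
By \eqref{eq:step}, $E_h$ fails with probability at most $h(N+1)K2^{-w}$. The event $E_h$ is determined by $\mathcal F_h$. When it holds, the sign of $g$ is constant for $x_{\rt}$ near $\theta_{\rt}$. For small $\eps_h$, the network's answer is then determined by $\mathcal F_h$, whereas $b_{\rt}$ is a uniform bit independent of $\mathcal F_h$. The accuracy is therefore at most $\frac12+\frac12h(N+1)K2^{-w}\le\frac12+hNK2^{-w}$.
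\end{proof}

Part 2 of Theorem~\ref{thm:main} follows from \eqref{eq:K} and $N\le2w^h$.

We next remove the dependence of $\eps$ on the individual network. Prescribing the sign vectors of the earlier layers turns a test into a polynomial in the input. Call a network \emph{$M$-bounded}, for $M\ge1$, if each of these polynomials is a positive multiple of an integer polynomial whose coefficients have absolute values summing to at most $M$.

\begin{corollary}[Formal Version of Theorem~\ref{thm:main}, Part 3]\label{cor:finite}
Let $M$ be a power of two and $\eta=4^{-w}/(8M)$. For every $M$-bounded network satisfying the hypothesis of Theorem~\ref{thm:lower}, the accuracy bound holds with $\eps_j=\eta^{3^j}$. Each input number then has $O(3^h(w+\log M))$ binary digits.
\end{corollary}

\begin{proof}
Call $\eps$ \emph{separated} if $\eps_0\le\eta$ and $\eps_{j+1}\le\eps_j^3$ for all $j$. The stated choice is separated. Theorem~\ref{thm:lower} holds for some separated choice, since each $\eps_j$ may be arbitrarily small. It therefore suffices to show that, for fixed $b$ and $\mu$, the network gives the same answer for all separated $\eps$.

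Take an integer polynomial of degree at most two with absolute coefficient sum at most $M$, and substitute the inputs of Definition~\ref{def:dist}. We obtain a polynomial in $\eps$ of degree at most two. Its coefficients lie in $4^{-w}\Z$ and have absolute sum at most $4M$. For separated $\eps$, each monomial in the list
\[
1,\ \eps_0,\ \eps_0^2,\ \eps_1,\ \eps_0\eps_1,\ \eps_1^2,\ \eps_2,\ \eps_0\eps_2,\ \eps_1\eps_2,\ \eps_2^2,\ \dots
\]
is at most $\eta$ times its predecessor. As $4M\eta<4^{-w}$, the sign of the polynomial is that of its first nonzero coefficient, or zero if there is none. By induction on the layers, every test has the same sign for all separated $\eps$.
\end{proof}

Suppose that the weights and embedding coefficients of a Transformer are multiples of $2^{-B}$ of magnitude at most $2^B$. After multiplication by $4^BT!$, every test and every affine piece of every layer has integer coefficients of bit length $\poly(B,S)$. Composing the layers gives $\log M\le\poly(B,S,L,N)$. Together with \eqref{eq:K}, this proves part 3 of Theorem~\ref{thm:main}.

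\section{THE UPPER BOUNDS}\label{app:upper}

\begin{lemma}[Bits at a Common Scale]\label{lem:scale}
Given nonzero reals $m_1,\dots,m_n$, a constant number of ReLU layers with $O(n^2)$ units computes a number $\delta$ with $0<\delta\le\min_i|m_i|$, together with the numbers $\delta\cdot[m_i>0]$.
\end{lemma}

\begin{proof}
Put
\[
\delta=\frac1n\sum_i\ReLU\Big(|m_i|-\sum_j\ReLU(|m_i|-|m_j|)\Big).
\]
Every outer summand lies between $0$ and $\min_j|m_j|$, and a minimizing index attains the upper value. Finally, $\delta\cdot[m_i>0]=\min\{\delta,\ReLU(m_i)\}$.
\end{proof}

\begin{lemma}[A Looped Transformer]\label{lem:looped}
$\TREE_{h,w}$ is solved by $h$ passes through a block with one single-head attention layer, two MLP layers, $2N$ tokens and constant dimension.
\end{lemma}

\begin{proof}
Number the nodes $1,\dots,N$. Let $p(v)$ be the parent of $v$, with $p(\rt)=0$. For $\beta\in\{0,1\}$, token $(v,\beta)$ stores $x_v$, two working fields $t$ and $\pi$, both initially zero, and the positional data
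\[
1,\quad v,\quad p(v),\quad p(v)^2,\quad\beta,\quad\lambda=[v\text{ is a leaf}],\quad\omega=w\beta2^{-k}.
\]
Here $v$ is the $k$-th child of its parent, and $\omega=0$ at the root. A pass has three steps and maintains $t\in[0,1]$.

{\bf Step 1.} Set $\pi\leftarrow\ReLU(t-x_v-2(1-\beta))+\ReLU(x_v-t-2\beta)$ and reset $t$ to zero. In terms of the old $t$, this gives $\pi=\ReLU(t-x_v)$ when $\beta=1$ and $\pi=\ReLU(x_v-t)$ when $\beta=0$.

{\bf Step 2.} A token of node $v$ gives token $(u,\beta)$ the score
\[
2v\,p(u)-p(u)^2-\pi_{(u,\beta)}=v^2-(v-p(u))^2-\pi_{(u,\beta)} .
\]
It adds to $t$ the mean of $\omega$ over the maximizers.

{\bf Step 3.} Set $t\leftarrow\ReLU(t-w\lambda)-\ReLU(t-w\lambda-1)$. This is zero at leaves and $\min\{t,1\}$ elsewhere.

Suppose that $t=\theta_u$ at every child $u$ of an inner node $v$ when a pass starts. The maximizers in Step 2 are then exactly the $w$ tokens $(u,b_u)$, and their mean of $\omega$ is $\theta_v$. By induction, after $j$ passes we have $t=\theta_v$ at all nodes of height at most $j$. The output is $x_{\rt}-t$ at a root token.
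\end{proof}

\begin{lemma}[Two Levels per Attention Layer]\label{lem:two}
$\TREE_{2r+1,w}$ is solved by a Transformer of size $O(Nw)$ with $r+1$ attention layers and $O(r+1)$ MLP layers, in which each token initially holds one number and its position.
\end{lemma}

\begin{proof}
Use one token per node and an extra token $0$ with $x_0=0$. Each token has a one-hot position and $O(N)$ working fields. We arrange that after attention layer $i$, token $0$ holds all inputs and all bits at height $2i-2$.

{\bf Step 1: The first attention layer.}
For each node $u$, one head attends to position $u$ and copies $x_u$ into every token. For each leaf $u$, another head gives token $t$ the score $x_t+3[t\in\{0,u\}]$ and the value $[t=u]$. It returns $b_u$.

{\bf Step 2: Attention layer $i+1$.}
For $u$ of height $2i-1$, the margin $m_u=x_u-\theta_u$ is linear in the fields of token $0$, and it is nonzero. For each $v$ of height $2i$, apply Lemma~\ref{lem:scale} to the margins of its children. This gives $\delta_v>0$ and $\gamma_v=\sum_k2^{-k}\delta_vb_{u_k}=\delta_v\theta_v$.

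The other tokens perform the same computation. Their bit fields are means of $0/1$ values, so their copies of $\delta_v$ and $\gamma_v$ lie in $[0,2]$. The map $a\mapsto\ReLU(a-2[t\ne0])$ erases these copies.

Now use one head for each $v$, with query $(x_v,-1)$, key $(\delta_v,\gamma_v)$ and value $[t=0]$. Token $0$ gives itself the nonzero score $\delta_v(x_v-\theta_v)$ and gives every other token the score zero. The head returns $b_v$.

After $r+1$ attention layers, the bits at height $2r$ are known. The output $x_{\rt}-\theta_{\rt}$ is then linear in token $0$.
\end{proof}

\begin{lemma}[No Attention]\label{lem:mlp}
For every $L\ge1$, $\TREE_{h,w}$ is solved by $L+O(h)$ ReLU layers of width $\poly(N)\cdot2^{w/L}$. It is also solved by one ReLU layer of polynomial width looped $O(h+w/\log N)$ times.
\end{lemma}

\begin{proof}
{\bf Step 1: Read all digits.}
For a positive integer $p$, the zigzag $Z_p(t)=\dist(pt,2\Z)$ on $[0,1]$ takes one layer with $p$ units, and $Z_p\circ Z_q=Z_{pq}$. Put $\xi_v=(x_v+1)/2$. For $1\le k\le w+1$, define
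\[
\psi_{v,k}=\dist\big(2^k\xi_v-\tfrac12,\,2\Z\big)-\tfrac12=Z_{2^{k+1}}\big(\xi_v/2+3\cdot2^{-k-2}\big)-\tfrac12 .
\]
On legal inputs, $\psi_{v,k}$ is positive if the $k$-th binary digit of $\xi_v$ is one, and negative otherwise. Each $\psi_{v,k}$ takes $L$ layers of at most $2^{\lceil(w+2)/L\rceil}$ units.

{\bf Step 2: Evaluate the tree at a common scale.}
Lemma~\ref{lem:scale} gives all these digits multiplied by one $\delta>0$. Hence $\delta\lfloor2^wx_v\rfloor=\delta(\lfloor2^{w+1}\xi_v\rfloor-2^w)$ is a linear function of the activations. The integer $I_v=\lfloor2^wx_v\rfloor-2^w\theta_v$ satisfies $b_v=[I_v\ge0]$, so
\[
\delta b_v=\ReLU(\delta I_v+\delta)-\ReLU(\delta I_v).
\]
This takes one layer per height. The output is $\delta b_{\rt}$.

{\bf Step 3: Loop.}
Take $L=\lceil w/\log N\rceil$. Let the state hold the input, shifted to be nonnegative, and all units of all layers. One ReLU layer preserves the input and recomputes each unit from the units of earlier layers. After $\ell$ passes, the first $\ell$ layers have their correct values.
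\end{proof}

\section{THE QUADRATIC LOWER BOUND}\label{app:size}

\begin{lemma}[One-Way Communication]\label{lem:oneway}
Suppose the following:
\begin{itemize}
\item A network with only ReLU layers and $U$ units in total computes $g(x,z)$, where $z\in\R^n$.
\item For all $x$ in a set $X$ and all $z$ with no zero entry, $[g(x,z)>0]=\chi(x,\sign z)$.
\end{itemize}
Then at most $3^U$ distinct nonconstant functions occur among the rows $\chi(x,\cdot)$, for $x\in X$.
\end{lemma}

\begin{proof}
Let $\tau\in\{-,0,+\}^U$ list the signs of the tests at $(x,0)$. We claim that for small $z$, each activation at $(x,z)$ equals its value at $(x,0)$ plus a function of $z$ determined by $\tau$ alone. This holds for the inputs and is preserved by affine maps. If a test equals $\alpha+\varphi(z)$, its ReLU changes from its value at $z=0$ by $\varphi(z)$, by $0$, or by $\ReLU(\varphi(z))$, according as $\alpha$ is positive, negative or zero. The claim follows, so $g(x,z)=g(x,0)+\varphi_\tau(z)$ for small $z$.

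If the row of $x$ is nonconstant, then both $g(x,z)>0$ and $g(x,z)\le0$ occur for arbitrarily small $z$. By continuity, $g(x,0)=0$. The row is then determined by $\varphi_\tau$, and hence by $\tau$.
\end{proof}

Let $k\ge2$ be a power of two. The task $\READ_k$ takes a memory $u_1,\dots,u_k\in(-1,1)\setminus2^{-k}\Z$ and $k+\log k$ nonzero reals. The signs of these reals encode an address $i$ and a threshold $\theta\in2^{-k}\Z\cap[0,1)$. The answer is $[u_i>\theta]$.

\begin{theorem}[Formal Version of Theorem~\ref{thm:size}]\label{thm:size:formal}
For networks with only ReLU layers and arbitrary real weights, the following hold.
\begin{enumerate}
\item Solving $\READ_k$ takes at least $k^2/2$ units, and $O(k^2)$ units suffice.
\item For $n\ge2$, computing $f_n$ takes at least $\lfloor n/2\rfloor^2/2$ units.
\item For $n\ge3$, if $L$ layers with at most $S$ units each compute $f_n$, then $(2S+1)^L\ge2^{n-2}/(3n)$.
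\end{enumerate}
\end{theorem}

\begin{proof}
{\bf Step 1: The lower bound for $\READ_k$.}
Take $u_i=(a_i+\frac12)2^{-k}$ with $a_i\in\{0,\dots,2^k-1\}$. Address $i$ is accepted for exactly $a_i+1$ thresholds. The $2^{k^2}$ choices of $a$ thus give distinct rows, and only one of these rows is constant. Lemma~\ref{lem:oneway} yields $3^U\ge2^{k^2}-1$, so $U\ge k^2/2$.

{\bf Step 2: The upper bound for $\READ_k$.}
Put $\xi_i=(u_i+1)/2$. Iterating $Z_2$, compute $Z_{2^j}(\xi_i)-\frac12$ for all $i$ and $0\le j\le k$, using $O(k^2)$ units. These numbers are nonzero, and for each $i$ their signs are the Gray code of the first $k+1$ digits of $\xi_i$.

Let $\delta$ be the least absolute value among these numbers and the address and threshold inputs. A chain of binary minima computes $\delta$ with $O(k^2)$ units, and $a\mapsto\min\{\delta,\ReLU(a)\}$ converts each sign into a bit at scale $\delta$. Decoding, selecting and comparing take a Boolean circuit of size $O(k^2)$. At scale $\delta$, an AND gate is a minimum and a NOT gate is $a\mapsto\delta-a$.

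{\bf Step 3: The size bound for $f_n$.}
The function in \eqref{eq:f} is continuous, because the sum can jump only where some $|z_i|$ is zero. When $z$ has no zero entry, $f_n(x,z)>0$ holds exactly if $\sum_{i:\,z_i>0}x_i>0$.

Let $k=\lfloor n/2\rfloor$ and $x=(u_1,\dots,u_k,-2^{-1},\dots,-2^{-k})$, with $u$ as in Step 1 and with a zero appended if $n$ is odd. Selecting one $u_i$ and an arbitrary subset of the negative entries shows that the $2^{k^2}$ rows are distinct. Each row is nonconstant, since the empty selection is rejected and $u_1$ alone is accepted. Hence $3^U\ge2^{k^2}$.

{\bf Step 4: The depth bound for $f_n$.}
Put $w=n-1$ and $x=(x_{\rt},-2^{-1},\dots,-2^{-w})$. Let $z$ consist of a one followed by the $w$ leaf inputs. The restricted network solves $\TREE_{1,w}$, for which $N=n$. Theorem~\ref{thm:lower} with $r=0$ and $h=1$ gives $3(2S+1)^L\ge2^{n-2}/n$.
\end{proof}

\end{document}
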